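# The Price of Myopic Measuring: Tight Bounds for Act-Then-Measure in Passive ACNO-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes in which the agent must pay to see the state (ACNO-MDPs). The act-then-measure (ATM) heuristic decides whether to pay from a predicted belief and a Q-table. We ask how good any such rule can be, comparing the return it loses to partial observability with the least possible loss. For *passive* models, where control actions affect rewards but not transitions, we determine the best worst-case ratio exactly.

ATM's measuring value can be off by a factor $1/(1-\gamma)$. No rule that sees the dynamics only through beliefs, observations and ATM's Q-tables has a ratio below $2$, even with randomization and unlimited memory. A memoryless coin flip attains $2$. Access to the transition model up to any fixed number of steps ahead lowers the optimal ratio to exactly $e/(e-1)$. Both optimal ratios are limits over large models with $\gamma$ close to $1$. The coin-flip guarantee extends to controlled models with unique optimal actions, with a correction that depends on the action gap.

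## 1 Introduction

Many decision problems let the agent buy information. A pipe can be inspected and a patient can be tested, but doing so at every step is too expensive. *Action-contingent noiselessly observable MDPs* (ACNO-MDPs; Nam, Fleming, and Brunskill 2021) describe the simplest such setting: a measurement costs $c$ and reveals the state.

Krale, Simão, and Jansen (2023) proposed the lightweight *act-then-measure* (ATM) heuristic for these models. It picks control actions from the Q-values of the underlying MDP. It then measures if the *measuring value*, computed from the predicted belief and a Q-table, is nonnegative. They bound the performance loss by $c/(1-\gamma)$ and give an example where this is tight. In that example the loss comes from a control action, so it says little about the second half of the heuristic. This leads to our question: *how far can the decision to measure be improved without planning through the whole model?*

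We answer it for *passive* models, whose transitions do not depend on the control action. Here ATM's control is optimal, so any suboptimality is due to measuring. We score a rule by its *information loss*, the amount by which its return falls short of the fully observed optimum, divided by the least information loss of any policy.

The problem resembles ski rental and TCP acknowledgment, where randomization improves the optimal ratio from $2$ to $e/(e-1)$. Our main result is that this improvement is impossible with the inputs that ATM uses. A rule that has just measured cannot tell how much the measurement saved, because it never sees the beliefs it would otherwise have held. A rule that can reconstruct those beliefs from the model does reach $e/(e-1)$, and a fixed amount of foresight gives nothing more.

**Contributions.** For passive ACNO-MDPs, we 1) prove a lower bound of $2$ for all belief-based measuring rules, 2) match it with Coin-ATM, which also reduces the additive guarantee to $c/(4(1-\gamma))$, and 3) show that the optimal ratio with any fixed lookahead is $e/(e-1)$. For controlled models with unique optimal actions, we 4) bound the ratio of Coin-ATM in terms of the action gap.

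## 2 Background

We first fix notation, then recall ATM and define the classes of rules that generalize it.

### ACNO-MDPs

An ACNO-MDP consists of a finite MDP $(S,A,P,R,\gamma)$ with $0<\gamma<1$, a known initial state $s_0$, and a cost $c>0$. Together with the control action $a_{t-1}$, the agent chooses $m_t\in\{0,1\}$ and pays $cm_t$. It sees $s_t$ exactly when $m_t=1$. We call this choice *round* $t$. The *predicted belief* $b_t$ is the law of $s_t$ given what the agent knows before this measurement. As in the analysis of Krale et al., rewards do not serve as observations.

Let $H=1/(1-\gamma)$, and let $V_{\rm MDP}$ and $Q_{\rm MDP}$ be the optimal values of the underlying MDP. Define
$$\Delta(s,a)=V_{\rm MDP}(s)-Q_{\rm MDP}(s,a),\qquad \Delta(b,a)=\sum_s b(s)\Delta(s,a).$$
Let $V(\pi)$ be the discounted return of a policy $\pi$, net of measuring costs. By telescoping, its *information loss* is
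$$L=V_{\rm MDP}(s_0)-V(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big(\Delta(s_t,a_t)+c\,m_{t+1}\big).$$
Let $L^*$ be the least information loss over all policies. Then $L-L^*$ is the performance loss studied by Krale et al. Always measuring shows that $L^*\le cH$.

### Act-Then-Measure

*ATM control* plays an action minimizing $\Delta(b,a)$ for the current belief $b$. Put $g(b)=\gamma\min_a\Delta(b,a)$. This function is concave and vanishes on point beliefs. Under ATM control,
$$L=\mathbb E\sum_{t\ge1}\gamma^{t-1}\ell_t,\qquad \ell_t=c\,m_t+(1-m_t)\,g(b_t).\tag{1}$$
We call $\ell_t$ the cost of round $t$.

A model is *passive* if $P(\cdot\mid s,a)$ does not depend on $a$. Control actions then influence neither states nor observations, so ATM control is optimal however one measures. In particular, our lower bounds for passive models cannot be avoided by changing the control.

ATM measures when the measuring value
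$${\rm MV}=-c+\gamma\Big[\sum_s b_t(s)\max_{\tilde a}Q(s,\tilde a)-\max_{\tilde a}\sum_s b_t(s)Q(s,\tilde a)\Big]\tag{2}$$
is nonnegative, where $\tilde a=\langle a,m\rangle$. Krale et al. consider two tables $Q$. The first is $Q_{\rm MDP}$, for which ${\rm MV}=g(b_t)-c$. The second is the unique solution $Q_{\rm ATM}$ of
$$\begin{aligned}Q(s,\langle a,1\rangle)&=R(s,a)-c+\gamma\textstyle\sum_{s'}P(s'\mid s,a)\max_{\tilde a}Q(s',\tilde a),\\ Q(s,\langle a,0\rangle)&=R(s,a)+\gamma\max_{\tilde a}\textstyle\sum_{s'}P(s'\mid s,a)\,Q(s',\tilde a).\end{aligned}$$
Suppose that on the support of each $P(\cdot\mid s,a)$, a single action is MDP-optimal throughout. Substitution then gives
$$Q_{\rm ATM}(s,\langle a,m\rangle)=Q_{\rm MDP}(s,a)-cm.\tag{3}$$

**Measuring value overlooks information that stays useful.** Let $s_0$ lead with equal probability to two absorbing states $x_0,x_1$. In $x_i$, action $i$ earns $1$ and the other action earns $0$. Equation (3) holds at these two states, so both tables give ${\rm MV}=\gamma/2-c$. For $c$ slightly above $\gamma/2$, ATM never measures and has $L=H\gamma/2$. Measuring once gives $L^*\le c$. The ratio can thus be arbitrarily close to $H$.

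It follows that the optimality claim in Lemma 1 of Krale et al. does not hold for formula (2). That formula is derived by treating exact belief values as linear in the belief, which they are not in this example.

### Measuring Rules

A *rule* chooses the $m_t$ under ATM control. It is given $S,A,R,s_0,c,\gamma$ and both tables. It may use private randomness and unlimited memory and computation.

- A rule is **belief-based** if its only other inputs in round $t$ are $b_1,\dots,b_t$ and its own past decisions and observations.
- A rule has **lookahead $d$** if in round $t$ it also sees $P(\cdot\mid s,a)$ for all $a$ and all $s$ reachable from $s_0$ in at most $t-1+d$ steps.

Both versions of ATM are belief-based. Lookahead $0$ reveals just the transitions that could have been used on the way to $s_t$. A rule has *ratio* $\rho$ on a class of models if $L\le\rho L^*$ throughout that class.

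## 3 The Limit of Belief-Based Measuring

In this section, we construct environments where measuring is useless and environments where it is very useful. We then show that a belief-based rule must behave almost identically in both.

### Fault Environments

Fix an even integer $N$, an integer $k\ge2$ and $0<\eta\le1/2$. Put $h=\gamma\eta$ and $c=kh$. Choose *load times* $T\subseteq\{2,4,\dots,N-2\}$ and *renewal times* $T'\subseteq T$ with $\min T\in T'$.

The environment $\mathcal F(T,T')$ has a hidden fault bit, initially $0$. At each renewal time the bit is redrawn independently and equals $1$ with probability $\eta$. At other times it is unchanged. The *status* at time $t$ is

- *sound* if the bit is $0$;
- *stressed* if the bit is $1$ and $t\in T$;
- *failing* if the bit is $1$ and $t-1\in T$;
- *dormant* otherwise.

The states are all pairs of a time $0\le t\le N$ and a status. The status determines the bit, so this defines a passive transition function. States with $t=N$ are absorbing. There are two actions. *Protect* earns $1$ in failing states, *run* earns $1$ in all other states, and the remaining rewards are $0$.

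We have $Q_{\rm MDP}=R+\gamma H$. Random transitions lead only to sound or stressed states, so (3) holds. Hence **everything a rule is given in advance is independent of $T$ and $T'$.**

The *quiet run* of a rule is its execution on the event that every draw of the bit is $0$. This event has probability at least $(1-\eta)^N$ and is independent of the rule's random bits. Round costs are nonnegative, so (1) gives
$$L\ge\theta\,\mathbb E_{\rm quiet}\sum_{t\le N}\ell_t,\qquad\theta=\gamma^N(1-\eta)^N.\tag{4}$$
Call round $t$ an *alarm* if $b_t$ gives positive mass to a stressed state.

**Lemma 1.** *In a quiet run, the following hold for $t\le N$.*

1. *Round $t$ is an alarm exactly when $t\in T$ and no measurement was made in $[r,t)$, where $r$ is the last renewal time with $r\le t$.*
2. *The belief $b_t$ is a function of $t$, the alarms up to $t$ and the decisions before $t$. This function does not depend on $T$ or $T'$.*
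3. *For consecutive alarms $u<u'$, the rounds in $[u,u')$ cost at least $c$ if they contain a measurement, and at least $h$ otherwise.*

All lemmas are proved in the appendix. By the second item, two quiet runs of a belief-based rule with the same random bits coincide for as long as their alarms do.

### Hiding the Effect of a Measurement

Fix $n\ge1$, and consider a quiet run whose first alarms are $u_1<\dots<u_{n+1}$. Its *pattern* is the vector $z\in\{0,1\}^n$ with $z_i=1$ exactly when the rule measures in $[u_i,u_{i+1})$.

Given a set $T$ of $(n+1)^2$ load times, split it into $n+1$ consecutive *blocks* of size $n+1$. Let $T^\circ$ consist of the first element of each block, and write $u^+$ for the successor of $u$ in $T$.

In $\mathcal F(T,T)$, every load time is an alarm. In $\mathcal F(T,T^\circ)$, a measurement cancels the remaining alarms of its block. By Lemma 1, the alarms there satisfy $u_1=\min T$ and
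$$u_{i+1}=\begin{cases}u_i^+&\text{if }z_i=0,\\ \text{the first element of the next block}&\text{if }z_i=1.\end{cases}\tag{5}$$
Inductively, $u_i$ is among the first $i$ elements of one of the first $i$ blocks. So for $i\le n$, the next block exists and $u_i^+$ lies in the block of $u_i$.

**Lemma 2.** *For all $n$ and $\delta>0$ there is an even $N$ with the following property. For all $\gamma,\eta,k$ and every belief-based rule, some set $T$ of $(n+1)^2$ load times satisfies*
$$\nu(z)\ge\mu(z)-\delta\quad\text{for all }z\in\{0,1\}^n,$$
*where $\mu$ and $\nu$ are the laws of the pattern in $\mathcal F(T,T)$ and $\mathcal F(T,T^\circ)$.*

Informally, the only evidence that a measurement helped is a longer wait for the next alarm. For suitable load times, the rule does not react to this evidence.

### The Lower Bound

**Theorem 1.** *For all $\varepsilon\in(0,1]$ and $K\ge0$ there are $\gamma_0<1$ and $c_0>0$ such that the following holds whenever $\gamma_0\le\gamma<1$ and $0<c\le c_0$. For every belief-based rule, there is a passive ACNO-MDP with two actions, rewards in $\{0,1\}$ and unique optimal actions in which*
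$$L>(2-\varepsilon)L^*+Kc.$$

*Proof.* Choose an integer $k>(7+2K)/\varepsilon$. Put $n=2k^2$ and $\delta=1/(n2^n)$, and take $N$ from Lemma 2. Choose $\gamma_0$ and $c_0$ so that $\eta=c/(k\gamma)\le1/2$ and $\theta\ge1-1/k$ throughout the stated range. Fix a rule, and take $T,\mu,\nu$ from Lemma 2.

We use two families of environments.

- For $1\le i\le k^2$, the *volatile* environment $\mathcal V_i$ uses the first $i$ elements of $T$ as both load and renewal times. Never measuring gives $L^*(\mathcal V_i)\le ih$.
- For $1\le j\le k$, the *persistent* environment $\mathcal P_j$ uses the first $j$ blocks as load times and their first elements as renewal times. Measuring at each renewal gives $L^*(\mathcal P_j)\le jc$.

Give each $\mathcal V_i$ weight $1/k$ and each $\mathcal P_j$ weight $1$. The total weight is $2k$. The weighted sum of the bounds on $L^*$ is
$$O=\frac1k\sum_{i\le k^2}ih+\sum_{j\le k}jc,\qquad ck^2\le O\le ck(k+1).$$

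Next, we bound the rule's losses in terms of patterns. Define
$$C_i(z)=\sum_{l\le i}\big(h+(c-h)z_l\big).$$
Let $x_j=x_j(z)$ be the position of the $j$-th one in $z$, or $n$ if there are fewer than $j$ ones.

The quiet run in $\mathcal V_i$ agrees with that in $\mathcal F(T,T)$ before the $(i+1)$-th load time. Lemma 1 and (4) give
$$L(\mathcal V_i)\ge\theta\,\mathbb E_\mu C_i.$$
The quiet run in $\mathcal P_j$ agrees with that in $\mathcal F(T,T^\circ)$ before block $j+1$ starts. By (5), this period covers the first $x_j$ intervals between alarms. Since $0\le C_{x_j}\le nc$, Lemma 2 gives
$$L(\mathcal P_j)\ge\theta\,\mathbb E_\nu C_{x_j}\ge\theta\,(\mathbb E_\mu C_{x_j}-c).$$

Both bounds now refer to the same law $\mu$, so it suffices to study a single pattern. For $i\le k^2$ and $j\le k$, we claim
$$\begin{aligned}C_i&\ge ih+(c-h)\,\#\{j'\le k:x_{j'}\le i\},\\ C_{x_j}&\ge(c-h)j+h\,\#\{i'\le k^2:i'\le x_j\}.\end{aligned}$$
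The first inequality counts ones among the first $i<n$ entries. For the second, $C_{x_j}=(c-h)j+hx_j$ if $z$ has at least $j$ ones. Otherwise $C_{x_j}\ge nh=2kc$, which is at least the right-hand side.

Each of the $k^3$ pairs $(i,j)$ satisfies $x_j\le i$ or $i\le x_j$. After weighting, each pair therefore contributes at least $(c-h)/k=(1-1/k)h$. Hence every pattern satisfies
$$\frac1k\sum_iC_i+\sum_jC_{x_j}\ge\Big(1-\frac1k\Big)(O+k^3h)\ge2ck(k-1).$$
The weighted sum of the rule's losses is thus at least
$$\theta\big(2ck(k-1)-kc\big)\ge ck(2k-5).$$

If $L\le(2-\varepsilon)L^*+Kc$ held in all these environments, the same sum would be at most $(2-\varepsilon)ck(k+1)+2kKc$. This would imply $\varepsilon(k+1)\le7+2K$, contrary to the choice of $k$. ∎

## 4 Coin-ATM: a Matching Belief-Based Rule

To attain the bound, we turn ATM's threshold into a probability. *Coin-ATM* with parameter $\lambda\ge1$ measures in round $t$ with probability
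$$p_t=\min\{1,\ \lambda g(b_t)/c\}.$$
For $\lambda=1$, it measures whenever ATM with $Q_{\rm MDP}$ would, and otherwise with probability $1+{\rm MV}/c$.

The analysis also covers controlled models in which every state has a unique MDP-optimal action. For these, let $\Delta_{\min}$ be the smallest positive value of $\Delta(s,a)$, and define
$$\kappa=\frac{cH}{\gamma\Delta_{\min}}.$$
For passive models we set $\kappa=0$ instead, and do not require uniqueness.

**Lemma 3.** *If $\kappa\le1/2$ and $\lambda=1$, then $M=\mathbb E\sum_{t\ge1}\gamma^{t-1}p_t$ satisfies $(1-\kappa)\,cM\le L^*$.*

In a passive model, then, Coin-ATM spends no more on measurements than an optimal policy loses in total.

**Theorem 2.** *Coin-ATM has $L\le cH$ in every ACNO-MDP. Moreover:*

1. *In passive models, $\lambda=1$ gives $L\le2L^*-(L^*)^2/(cH)$. In particular, $L\le2L^*$ and $L-L^*\le cH/4$.*
2. *In models with unique optimal actions, $\lambda=\max\{1,2\kappa\}$ gives $L\le(2+8\kappa)L^*$.*
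3. *For all $\gamma$ and $\kappa>0$, there is a model with unique optimal actions in which every measuring rule has $L\ge\gamma\kappa L^*>0$.*

*Proof.* The expected cost of a round is $p_tc+(1-p_t)g(b_t)$. It is at most $c$, because $p_t<1$ implies $g(b_t)<c$. So $L\le cH$.

For $\lambda=1$, this expected cost equals $c(2p_t-p_t^2)$. Jensen's inequality gives
$$L\le2cM-\frac{(cM)^2}{cH}.$$
In a passive model, Lemma 3 gives $cM\le L^*\le cH$. The right-hand side increases in $cM$ on $[0,cH]$, which proves item 1.

If $\kappa\le1/2$, the same argument gives $L\le2L^*/(1-\kappa)\le(2+4\kappa)L^*$. If $\kappa>1/2$, multiply all rewards by $\lambda=2\kappa$. The scaled model has $\kappa=1/2$, and our rule is its Coin-ATM with parameter $1$. Scaling multiplies the loss of every policy by a factor between $1$ and $\lambda$. Hence $L\le4\lambda L^*=8\kappa L^*$, proving item 2.

For item 3, we adapt the tightness example of Krale et al. Put $D=cH/(\gamma\kappa)$ and $D'=\max\{D,2c/\gamma\}$. In $s_0$, one action earns $-D$ and leads to an absorbing state whose two actions earn $0$ and $-D'$. The other earns $0$, after which the state is drawn uniformly from $\{x_0,x_1\}$ at every step. In $x_i$, action $i$ earns $0$ and the other action earns $-D'$.

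Here $\Delta_{\min}=D$. ATM control takes the second action in $s_0$, after which every round costs at least $c$. Thus $L\ge cH=\gamma\kappa D$, while $L^*=\min\{D,cH\}$. ∎

## 5 Measuring with Lookahead

Theorems 1 and 2 show that the optimal belief-based ratio on passive models is $2$. We now let the rule inspect the transitions. Throughout this section the model is passive, $\rho=e/(e-1)$, and $P$ denotes the transition matrix.

### A Budgeted Rule

We express round costs in units of $c$. Let $W_n(s)$ be the least expected *undiscounted* cost of $n$ rounds from a known state $s$, with $W_0=0$. Fix $s$, write $\delta_s$ for its point belief, and define
$$g_t=g(\delta_sP^t),\qquad B_n=\sum_{t=1}^ng_t,\qquad J(j,n)=\sum_{s'}P^j(s,s')\,W_{n-j}(s')$$
for $1\le j\le n$. Also set $J(j,j-1)=0$.

Thus $B_n$ is the cost of never measuring, and $J(j,n)$ is the least cost of rounds $j,\dots,n$ when $s_j$ is revealed for free. Conditioning on the first measurement gives
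$$W_n(s)=\min\Big\{B_n,\ \min_{1\le i\le n}\big[B_{i-1}+1+J(i,n)\big]\Big\}.\tag{6}$$

The *budgeted rule* restarts whenever it learns the state $s$. Its next measurement comes after a random number $\tau\in\{1,2,\dots,\infty\}$ of rounds. Write $q_j=\Pr(\tau=j)$ and $y_n=\sum_{j\le n}q_j$, and put
$$F_n=\sum_{j\le n}q_j\big(B_{j-1}+1+\rho J(j,n)\big)+(1-y_n)B_n.$$
Given $q_1,\dots,q_{n-1}$, let $q_n$ be the largest number in $[0,1-y_{n-1}]$ for which $F_n\le\rho B_n$. In the $n$-th round after the restart, the rule measures with probability $q_n/(1-y_{n-1})$.

Computing $q_n$ requires only the transitions of states reachable from $s$ within $n-1$ steps. The rule therefore has lookahead $0$. By (6), it uses a number of arithmetic operations polynomial in $|S|$, $|A|$ and $n$.

**Lemma 4.** *The numbers $q_n$ are well defined, and $F_n\le\rho W_n(s)$ for all $s$ and $n$.*

In words, the rule measures as eagerly as it can while staying competitive with never measuring. The lemma says that this makes it competitive with every other policy too.

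### The Optimal Ratio

**Theorem 3.** *On passive ACNO-MDPs, the budgeted rule has ratio $e/(e-1)$. For every fixed $d$, no rule with lookahead $d$ has a smaller ratio on this class.*

*Proof.* We begin with the upper bound. Let $\widehat W_n(s)$ be the rule's expected undiscounted cost over $n$ rounds. Because the rule restarts,
$$\widehat W_n(s)=\sum_{j\le n}q_j\Big(B_{j-1}+1+\sum_{s'}P^j(s,s')\widehat W_{n-j}(s')\Big)+(1-y_n)B_n.$$
Induction on $n$ and Lemma 4 give $\widehat W_n(s)\le F_n\le\rho W_n(s)$. For any measuring policy, (1) can be rewritten as
$$L=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\,\mathbb E\sum_{t\le n}\ell_t.$$
Comparing the budgeted rule with an optimal policy term by term gives $L\le\rho L^*$.

For the lower bound, we return to the original units and embed the ski-rental argument of Karlin et al. (1994). Let $t_i=2i(d+1)$ and $N=t_{k^2}+2$. Consider the environments
$$\mathcal G_j=\mathcal F(\{t_1,\dots,t_j\},\{t_1\}),\qquad 1\le j\le k^2.$$
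Up to round $t_j+1$, a rule with lookahead $d$ cannot distinguish $\mathcal G_j$ from $\mathcal G_{k^2}$. Fix its random bits. Let $I$ be the least $i\le k^2$ such that it measures by round $t_i+1$ in $\mathcal G_{k^2}$, or $\infty$ if there is none. Its loss in $\mathcal G_j$ is at least
$$\gamma^N\big(h\min\{j,I-1\}+c\,\mathbf 1[I\le j]\big).$$

Put $\beta=1-1/k$, and draw $j$ with $\Pr(j\ge i)=\beta^{i-1}$ for $i\le k^2$. The expression in parentheses has mean $c$ if $I$ is finite, and mean $c(1-\beta^{k^2})$ otherwise. On the other hand,
$$\mathbb E\,L^*(\mathcal G_j)\le\mathbb E\min\{jh,c\}=c(1-\beta^k).$$
The ratio is therefore at least $\gamma^N(1-\beta^{k^2})/(1-\beta^k)$. Letting $\gamma\to1$ and then $k\to\infty$ gives $e/(e-1)$. ∎

## 6 Discussion

We note three points about the scope of these results.

**The limits concern information.** Our lower bounds allow unlimited computation, but they restrict how a rule sees the model. They do not apply to planners that evaluate policies on the whole transition function. Nor do they cover learned tables that absorb measuring costs over many episodes.

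**The hardest environments are large.** Lemma 2 uses Ramsey's theorem, so its bound on $N$ is of tower type. Many natural rules do not need this step. Suppose a rule measures only when $g(b_t)>0$, and uses only the list of these positive values and its decisions on them. Then the law $\mu_U$ in the proof of Lemma 2 is independent of $U$, and any $T$ works. For such rules, Theorem 1 holds with $O(((1+K)/\varepsilon)^4)$ states. This includes all rules that compare accumulated values of $g$ with positive random thresholds, however the thresholds are correlated.

**Some restriction on control is necessary.** By item 3 of Theorem 2, no measuring rule has a finite ratio on all ACNO-MDPs under ATM control. Coin-ATM still keeps the general guarantee $c/(1-\gamma)$.

## 7 Related Work

Planning with costly exact observations goes back at least to Hansen (1994). Bellinger et al. (2021) and Nam et al. (2021) study the learning problem. The closest work is that of Krale et al. (2023), whose measuring value resembles the rule of Armstrong-Crews and Veloso (2007). Kapoor and Nair (2025) give a policy-improvement method. They also show that allowing at most $n$ consecutive blind actions loses at most $\gamma^nc/(1-\gamma)$. Their methods use the whole model. Myopic information gathering is known to stop too early (Hay et al. 2012), but we know of no earlier tight ratio for a class of measuring rules in ACNO-MDPs.

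The constants $2$ and $e/(e-1)$ are familiar from ski rental (Karlin et al. 1994) and TCP acknowledgment (Dooly, Goldman, and Scott 2001; Karlin, Kenyon, and Randall 2003). Tseng and Hsu (2019) obtain $e/(e-1)$ asymptotically for downloads with an age-of-information cost. Bhore, Pawłowski, and Umboh (2026) study more general delay costs. In the classical problems, the two constants separate deterministic from randomized algorithms. Here they separate two classes of randomized rules. Theorem 3 must also handle costs that depend on what earlier measurements revealed, and a benchmark that adapts to its own observations.

Several of our tools are borrowed. Paying with probability proportional to the immediate saving is the idea behind Meyerson's (2001) facility location algorithm. Using Ramsey's theorem to make an algorithm ignore numerical values follows Moran, Snir, and Manber (1985) and Correa et al. (2019). Gravin, Sun, and Tang (2022) study the sizes such arguments require. The pair count in Theorem 1 is a discrete form of Young's inequality.

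## 8 Conclusion

We determined how far the measuring step of ATM can be improved in passive ACNO-MDPs. Measuring value can exceed the optimal information loss by a factor approaching $1/(1-\gamma)$. With the same inputs, the best possible factor is $2$. With any fixed lookahead into the model, it is $e/(e-1)$.

Two questions remain open. The first is whether general belief-based rules can stay noticeably below $2$ on models of moderate size. The second is the exact optimal ratio for controlled models as a function of $\kappa$. It would also be useful to test Coin-ATM inside a learning algorithm, which we have not done.

## Appendix: Proofs

### Proof of Lemma 1

Every measurement in a quiet run returns the status sound. Let $r$ be the last renewal time with $r\le t$. If there is none, or if the rule measured in $[r,t)$, then $b_t$ is concentrated on sound. Otherwise it has mass $1-\eta$ on sound and mass $\eta$ on the status that a fault has at time $t$. This proves item 1. In particular, every renewal time is an alarm.

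For item 2, the belief at an alarm has mass $\eta$ on stressed. Suppose $t$ is not an alarm, and let $u$ be the last alarm before it.

- If there is no such $u$, or if the rule measured in $[u,t)$, then $b_t$ is concentrated on sound. This is because no renewal has occurred since.
- Otherwise, the fault has mass $\eta$ throughout $(u,t]$. A load time in this interval would be an alarm, so there is none. The mass is therefore on failing if $t=u+1$, and on dormant otherwise.

This description does not mention $T$ or $T'$.

For item 3, a round with a measurement costs $c$. If $[u,u')$ contains none, then round $u+1$ costs $g(b_{u+1})=\gamma\eta=h$. This round lies in $[u,u')$ because alarms are even. ∎

### Proof of Lemma 2

We use the finite Ramsey theorem (Ramsey 1930). For all positive integers $r,q,v$ there is an $N_0$ such that every $q$-colouring of the $r$-subsets of an $N_0$-element set admits a $v$-element subset whose $r$-subsets all have one colour.

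For a set $U$ of $n+1$ even times, let $\mu_U$ be the law of the pattern in $\mathcal F(U,U)$. Put $\delta'=\delta/((n+1)2^n)$, and colour $U$ by the vector $(\lfloor\mu_U(z)/\delta'\rfloor)_z$. The number of colours is bounded in terms of $n$ and $\delta$ alone.

So for some $N$ depending only on $n$ and $\delta$, there is a set $T$ of size $(n+1)^2$ whose $(n+1)$-subsets all have one colour. For any two such subsets, the probabilities of any event about the pattern differ by at most $\delta/(n+1)$. Note that $\mu=\mu_U$ when $U$ consists of the first $n+1$ elements of $T$.

Fix $z$, and let $U=\{u_1,\dots,u_{n+1}\}$ be given by (5). Call the quiet run in $\mathcal F(U,U)$ *late at $i$* if it measures in $[u_i^+,u_{i+1})$ but not in $[u_i,u_i^+)$.

Let $U'$ be $U$ with $u_{i+1}$ replaced by $u_i^+$. The quiet runs for $U$ and $U'$ agree before round $u_i^+$. Hence
$$\Pr(\text{late at }i)=\mu_U\{z':z'_i=1\}-\mu_{U'}\{z':z'_i=1\}\le\frac{\delta}{n+1}.$$

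Now run the rule in $\mathcal F(U,U)$ and $\mathcal F(T,T^\circ)$ with the same random bits. Suppose the first quiet run has pattern $z$ and is never late. We show by induction that the two runs agree before $u_i$ and both have their $i$-th alarm there. This is clear for $i=1$.

Assume it holds for some $i\le n$. Neither run has an alarm in $(u_i,u_i^+)$, so by Lemma 1 they agree before $u_i^+$.

- If $z_i=0$, neither run measures in $[u_i,u_i^+)$. Both have their next alarm at $u_i^+=u_{i+1}$.
- If $z_i=1$, both runs measure in $[u_i,u_i^+)$, since the first is not late. The second run's next alarm is then the start of the next block, which is $u_{i+1}$. By Lemma 1, the runs agree until then.

The second run therefore also has pattern $z$. We conclude that
$$\nu(z)\ge\mu_U(z)-\frac{n\delta}{n+1}\ge\mu(z)-\delta.\qquad∎$$

### Proof of Lemma 3

Write $P_a$ for the transition matrix of action $a$. Let $\Phi(b)$ be the least loss, over all control and measuring policies, from a round with predicted belief $b$. Then
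$$\Phi(b)=\min\Big\{c+\gamma\sum_sb(s)\min_a\big[\Delta(s,a)+\Phi(\delta_sP_a)\big],\ \ \gamma\min_a\big[\Delta(b,a)+\Phi(bP_a)\big]\Big\},$$
and $L^*=\min_a[\Delta(s_0,a)+\Phi(\delta_{s_0}P_a)]$.

We have $0\le\Phi\le cH$. As an infimum of linear functions, $\Phi$ is concave. The first branch equals $c+\sum_sb(s)\Phi(\delta_s)$. It follows that every convex combination $b=\sum_iw_ib^i$ satisfies
$$\sum_iw_i\Phi(b^i)\le\Phi(b)\le c+\sum_iw_i\Phi(b^i).\tag{7}$$

Let $a_s$ be the ATM action at a known state $s$, and let $a$ be the ATM action at $b$. We claim that restricting the minima to these actions changes neither $\Phi$ nor $L^*$. This is clear for passive models.

Otherwise, $\kappa\le1/2$ gives $\gamma\Delta_{\min}\ge2cH$. At a known state, any action other than $a_s$ thus loses more than $cH$. At $b$, any $a'\ne a$ satisfies
$$2\Delta(b,a')\ge\Delta(b,a')+\Delta(b,a)\ge\Delta_{\min},$$
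because no state has both actions optimal. Playing $a'$ without measuring therefore costs at least $cH$, while the first branch is at most $c+\gamma cH=cH$. This proves the claim.

Consequently, $L^*=\Phi(b_1)$. Writing $g=g(b)$, we also have
$$\Phi(b)=\min\{c+X,\ g+Y\},\qquad X=\gamma\sum_sb(s)\Phi(\delta_sP_{a_s}),\qquad Y=\gamma\Phi(bP_a).$$

Put $X'=\gamma\sum_sb(s)\Phi(\delta_sP_a)$. By (7), $0\le Y-X'\le c$. In a passive model, $X=X'$. Otherwise,
$$|X-X'|\le\gamma\,cH\;b\{s:a_s\ne a\}\le\frac{cH}{\Delta_{\min}}\,g\le\kappa g.$$
In both cases, $Z=Y-X$ lies in $[-\kappa g,\ c+\kappa g]$.

Let $p=\min\{1,g/c\}$. Then $g\ge pc$ and $(1-p)g\le pc$. Therefore
$$\Phi(b)-pX-(1-p)Y=\min\{c-(1-p)Z,\ g+pZ\}\ge(1-\kappa)\,pc.$$
Under Coin-ATM, $pX+(1-p)Y$ is the expectation of $\gamma\Phi(b_{t+1})$ given $b_t=b$. Multiplying by $\gamma^{t-1}$, taking expectations and summing over $t$ gives $\Phi(b_1)\ge(1-\kappa)cM$. ∎

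### Proof of Lemma 4

**Two properties of $J$.** For $1\le i\le j\le n$,
$$0\le J(j,n)-J(j,n-1)\le g_n,\tag{8}$$
$$J(i,j-1)+J(j,n)\le J(i,n)\le J(i,j-1)+1+J(j,n).\tag{9}$$
The cases $j=n$ of (8) and $i=j$ of (9) are immediate.

Otherwise, the left side of (8) holds because round costs are nonnegative. For the right side, extend an optimal policy by one round without measuring. By concavity, this adds $\mathbb E\,g(b_n)\le g(\mathbb E\,b_n)=g_n$.

For the left side of (9), split an optimal policy just before round $j$. The first part costs at least $J(i,j-1)$. The second costs at least $J(j,n)$, since revealing $s_j$ for free cannot hurt, the process is Markov, and the law of $s_j$ does not depend on the policy. For the right side, join optimal policies for the two parts by a measurement in round $j$.

**The rule is well defined.** We have $F_0=0$. If $q_n=0$, then (8) gives $F_n-F_{n-1}\le\rho g_n$. So by induction, $q_n=0$ is always feasible. Since $F_n$ is affine in $q_n$, a largest feasible value exists, and
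$$F_n\le\rho B_n,\quad\text{with equality if }y_n<1.\tag{10}$$

By (6), it remains to show that for each $1\le i\le n$,
$$F_n\le\rho\big(B_{i-1}+1+J(i,n)\big).\tag{11}$$

**Conditioning on $\tau\ge i$.** Write $F_t=\mathbb E f_t(\tau)$, where
$$f_t(j)=\begin{cases}B_{j-1}+1+\rho J(j,t)&\text{if }j\le t,\\ B_t&\text{if }j>t.\end{cases}$$
Put $\sigma=\Pr(\tau\ge i)$. For $t\ge i$, let $G_t=\mathbb E[f_t(\tau)-B_{i-1}\mid\tau\ge i]$, or $G_t=0$ if $\sigma=0$. Then
$$F_t-F_{i-1}=\rho\sum_{j<i}q_j\big(J(j,t)-J(j,i-1)\big)+\sigma G_t.\tag{12}$$
For $t=n$, each difference in the sum is at most $1+J(i,n)$ by (9). Also $F_{i-1}\le\rho B_{i-1}$. So (11) follows once we prove
$$G_n\le\rho\big(1+J(i,n)\big).\tag{13}$$
We may assume $\sigma>0$.

For $t\ge i-1$, define
$$D_t=B_t-B_{i-1}-J(i,t),\qquad w_t=\Pr(\tau\le t\mid\tau\ge i).$$
We have $D_{i-1}=0$, and $D_t$ is nondecreasing by (8). Put
$$I_t=\mathbb E\big[D_{\min\{\tau-1,\,t\}}\mid\tau\ge i\big]=\sum_{l=i}^t(1-w_l)(D_l-D_{l-1}).$$
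For $i\le j\le t$, the left side of (9) gives
$$f_t(j)-B_{i-1}=D_{j-1}+J(i,j-1)+1+\rho J(j,t)\le1+D_{j-1}+\rho J(i,t).$$
For $j>t$, we have $f_t(j)-B_{i-1}=D_t+J(i,t)$. Averaging yields
$$G_t\le w_t+I_t+\rho J(i,t).\tag{14}$$
Thus (13) follows if $I_n\le\rho-1$.

**Using the full budget.** Suppose $t\ge i$ and $w_t<1$. Then $y_t<1$, so (10) gives $F_t-F_{i-1}\ge\rho(B_t-B_{i-1})$. By (8), the first term on the right of (12) is at most $(1-\sigma)\rho(B_t-B_{i-1})$. Hence
$$G_t\ge\rho(B_t-B_{i-1})=\rho\big(D_t+J(i,t)\big).$$
Together with (14), this gives
$$w_t+I_t\ge\rho D_t.\tag{15}$$

Let $t^*$ be the last $t\in\{i,\dots,n\}$ with $w_t<1$. If there is none, then $I_n=0$. Otherwise $I_n=I_{t^*}$, and (15) holds for all $i\le t\le t^*$ because $w_t$ is nondecreasing.

Let $I(x)$ be the continuous function on $[0,D_{t^*}]$ with $I(0)=0$ and slope $1-w_t$ on $(D_{t-1},D_t)$. Then $I(D_t)=I_t$, and $I(x)-\rho x$ is decreasing. For $x\in(D_{t-1},D_t)$, inequality (15) gives
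$$I'(x)=1-w_t\le1+I(D_t)-\rho D_t\le1+I(x)-\rho x.$$

The function $\phi(x)=\rho x-(\rho-1)(e^x-1)$ satisfies $\phi'=1+\phi-\rho x$ and $\phi(0)=0$. So $e^{-x}(I(x)-\phi(x))$ is nonincreasing, which gives $I\le\phi$. Finally, $\phi$ is maximal where $e^x=\rho/(\rho-1)=e$. Therefore
$$I_n\le\phi(1)=\rho-1.\qquad∎$$
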